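\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{assu}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{ex}{Example}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cI}{\mathcal I}
\newcommand{\cF}{\mathcal F}
\newcommand{\cS}{\mathcal S}
\newcommand{\cP}{\mathcal P}
\newcommand{\SOL}{\operatorname{SOL}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Necessary Optimality Conditions for Optimal Control Problems with Passive Equilibrium Constraints beyond the Bounded Slope Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

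\begin{document}
\maketitle

\noindent{\bf Abstract.} The maximum principle of Guo and Ye for optimal control problems with equilibrium constraints rests on the bounded slope condition, which excludes dry friction and unilateral contact. We extend it to problems that contain, besides mixed constraints satisfying this condition, a constraint $0\le z\perp K(t,x)+Dz\ge0$ that need not satisfy it. The matrix $D$ is positive semidefinite, possibly singular and nonsymmetric. The variable $z$ enters the dynamics affinely and does not enter the cost. We assume passivity and a constant kernel condition, the latter being automatic for affine $K$. We obtain Fritz John type conditions with an adjoint function of bounded variation, measure multipliers, and an inequality for the jumps of the adjoint. For the zero columns of $D$, the measure multipliers satisfy the sign conditions of Mordukhovich stationarity outside a countable set of times. If the terminal constraint is calm, a second and possibly different set of multipliers is normal and satisfies the Weierstrass condition in all variables, including $z$. An example shows that the measures are indispensable.

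\medskip\noindent{\bf Key Words.} Optimal control problem with equilibrium constraints, necessary optimality condition, bounded slope condition, passive complementarity system, measure multiplier.

\medskip\noindent{\bf 2020 Mathematics Subject Classification.} 49K15, 49K21, 90C33.

\section{Introduction}

Fix an interval $[t_0,t_1]$. In the optimal control problem with equilibrium constraints (OCPEC) of Guo and Ye \cite{GY}, an arc $x(\cdot)$ in $\R^n$ and a measurable control $u(\cdot)$ in $\R^m$ are linked by $\dot x=\phi(t,x,u)$ and by the mixed constraint $(x(t),u(t))\in S(t)$, where
\begin{equation}\label{S}
S(t):=\left\{(x,u)\in\R^n\times U(t):\begin{array}{l} g(t,x,u)\le0,\ h(t,x,u)=0,\\ 0\le G(t,x,u)\perp H(t,x,u)\ge0\end{array}\right\}.
\end{equation}
Their main result \cite[Theorem 3.1]{GY} says that local minimizers are weakly stationary, with an absolutely continuous adjoint function. It requires a local error bound and the bounded slope condition of Clarke and de Pinho \cite{CP}.

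The bounded slope condition makes the admissible controls depend on the state in a pseudo-Lipschitz way. Complementarity models of dry friction, relays and unilateral contact do not have this property, and for them the conclusion of \cite[Theorem 3.1]{GY} can be false (Example \ref{ex1}). To include such models we study the following OCPEC, whose control is the pair $(u,z)\in\R^m\times\R^r$:
\begin{align*}
(P)\qquad\min\quad& J(x,u):=\int_{t_0}^{t_1}F(t,x(t),u(t))\,dt+f(x(t_0),x(t_1))\\
{\rm s.t.}\quad&\dot x(t)=\phi(t,x(t),u(t))+B(t,x(t))z(t)\quad{\rm a.e.},\\
&0\le z(t)\perp K(t,x(t))+Dz(t)\ge0\quad{\rm a.e.},\\
&(x(t),u(t))\in S(t)\quad{\rm a.e.},\qquad (x(t_0),x(t_1))\in E.
\end{align*}
We impose the bounded slope condition on $S(t)$ only. For the constraint on $z$ we assume that $D$ is positive semidefinite, that a passivity condition links $B$ to $K$, and that a constant kernel condition holds (Assumption \ref{A1}). Every linear complementarity system that is passive with a positive definite storage matrix (see \cite{CHS}) satisfies these hypotheses.

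The work of Li and Ye \cite{LY} on nonsmooth mixed constraints and that of Vieira, Brogliato and Prieur \cite{VBP} on linear complementarity systems use sufficient conditions for the bounded slope condition. Harder and Wachsmuth \cite{HW} prove Mordukhovich (M-) stationarity for a class of problems whose multipliers are functions. Without bounded slope, the best understood case is the sweeping process, where $D=0$ and $B=\nabla_xK$. There, maximum principles with measures have been proved when the Gram matrix of the active gradients is diagonally dominant \cite{PFS,CZ,BRB}. Conditions of other forms appear in \cite{CMN,HP}, and a jump inequality for smooth sets in \cite{BK}. These results on sweeping processes cover neither $D\ne0$ nor the mixed constraints \eqref{S}. For smooth nonregular mixed constraints, the use of measures goes back to Dubovitskii and Milyutin; see \cite{DO}.

We prove two theorems under the above hypotheses. Theorem \ref{main} is a Fritz John (FJ) type maximum principle for $(P)$ that reduces to \cite[Theorem 3.1]{GY} when $r=0$. Its measure multipliers take values in the kernels of the principal submatrices of $D$, and the jumps of the adjoint are contractive backward in time. For the zero columns of $D$ it also gives the sign conditions of M-stationarity outside a countable set of times. The Weierstrass condition in Theorem \ref{main} varies only $u$. Theorem \ref{full} shows that, if the terminal constraint is calm, there are normal multipliers for which the Weierstrass condition holds in $(u,z)$. We do not claim that one set of multipliers serves both theorems. Even for a scalar sweeping process, each theorem rejects processes that satisfy the conditions of \cite{PFS,CZ} (Example \ref{ex2}).

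In the proofs we enforce the constraint on $z$ only at finitely many times. The scheme is a variant of Moreau's catching-up algorithm \cite{Mo}, centered so that the optimal process solves it exactly. Uniform estimates come from a norm of the kind used for the Skorokhod problem by Dupuis and Ishii \cite{DI} and by Krej\v c\'\i{} and Vladimirov \cite{KV}; related bounds for products of projections are in \cite{GT}. The decoupling of the mixed constraint by a penalty follows ideas in \cite{C05,Io,Vi}.

Section 2 develops the estimates for the complementarity system. Section 3 contains the necessary conditions, and Section 4 gives an application and two examples.

\section{Preliminaries and preliminary results}

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and $\|\cdot\|_1$, $\|\cdot\|_\infty$ for the $L^1$ and supremum norms. The transposed Jacobian of $K$ in $x$ is $\nabla K$. Constants denoted by $C$ or $c$, and those implicit in $O(\cdot)$, may change from line to line. A function $p$ of bounded variation is given by a vector $p(t_0-)$ and a finite measure $dp$ on $[t_0,t_1]$, through
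\[
p(t-):=p(t_0-)+dp([t_0,t)),\qquad p(t+):=p(t_0-)+dp([t_0,t]).
\]
We write $p(t)$ when these two values agree.

\subsection{Background in variational analysis}

The proximal, limiting and Clarke normal cones are $\cN^P,\cN^L,\cN^C$, and the limiting and Clarke subdifferentials are $\partial^L,\partial^C$. We use their standard calculus \cite{RW}. For $\mathcal C:=\{(z,w):0\le z\perp w\ge0\}$, the inclusion $-(\mu,\nu)\in\cN^L_{\mathcal C}(z,w)$ means that for every $i$,
\begin{equation}\label{Msign}
\mu_iz_i=\nu_iw_i=0,\qquad\text{and either }\mu_i\nu_i=0\text{ or }\mu_i,\nu_i>0;
\end{equation}
see \cite[Proposition 2.1]{GY}. We also use Hoffman's lemma: the distance to a nonempty polyhedron $\{z:Az\le b\}$ is at most $C|(Az-b)_+|$, with $C$ depending only on $A$. The next statement is a special case of \cite[Theorem 6.2.1]{Vi}.

\begin{prop}\label{PMP}
Let $(X,u)$ be a $W^{1,1}$ local minimizer of $\varphi(X(t_0),X(t_1))+\int L(t,X,u)\,dt$ subject to $\dot X=b(t,u)$, $u(t)\in\Omega(t)$ and $(X(t_0),X(t_1))\in\mathcal E$. Suppose that $\varphi$ is locally Lipschitz, $\mathcal E$ is closed, $b$, $L$ and the graph of $\Omega$ are measurable, and $L$ is $C^1$ in $X$ with integrably bounded gradient. Then there are $\bar\lambda\in\{0,1\}$ and an arc $P$, not both zero, such that $(P(t_0),-P(t_1))\in\bar\lambda\partial^L\varphi+\cN^L_{\mathcal E}$ and, almost everywhere, $\dot P=\bar\lambda\nabla_XL$ and $u(t)$ maximizes $\ip{P}{b}-\bar\lambda L$ over $\Omega(t)$.
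\end{prop}

\subsection{Monotone linear complementarity problems}

Let $D\in\R^{r\times r}$ satisfy $\ip{\zeta}{D\zeta}\ge0$ for all $\zeta$, and put $\SOL(q):=\{z:0\le z\perp q+Dz\ge0\}$. For $I\subseteq\{1,\dots,r\}$ with complement $I^c$, define
\[
L_I:=\{\zeta:\zeta_{I^c}=0,\ (D\zeta)_I=0\},\qquad
\Gamma_I:=\{w-Dz:\ z,w\ge0,\ z_{I^c}=0,\ w_I=0\},
\]
and let $\Pi_I$ be the orthogonal projector onto $L_I$. By \cite[Section 3.1]{CPS}, $\SOL(q)$ is convex, and it is nonempty exactly when $q$ lies in the polyhedral cone $\Gamma:=\R^r_+-D\R^r_+=\bigcup_I\Gamma_I$.

For $\kappa\in(0,1]$, let $Z_\kappa(q)$ be the unique solution $z$ of $0\le z\perp w:=q+Dz+\kappa z\ge0$. We call $I$ \emph{active at} $q$ if $z_{I^c}=0$ and $w_I=0$. Let $R_I$ be the inverse of the principal submatrix $(D+\kappa\,{\rm Id})_{II}$, padded with zeros. The constants in the next lemma depend only on $D$.

\begin{lem}\label{lcp}
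\begin{itemize}
\item[\rm(a)] $L_I\subseteq\ker(D+D^\top)$ and $R_I=\kappa^{-1}\Pi_I+O(1)$. If $I$ is active at $q$, then $Z_\kappa(q)=-R_Iq$. Moreover,
\[
Z_\kappa(q)-Z_\kappa(q')=-\sum_I\gamma_I\Pi_I(q-q')+O(|q-q'|),\qquad\gamma_I\ge0,
\]
where only sets active somewhere on the segment $[q,q']$ occur.
\item[\rm(b)] $\kappa Z_\kappa$ is nonexpansive. If $\bar z\in\SOL(\bar q)$, then $Z_\kappa(\bar q-\kappa\bar z)=\bar z$, and $\dist(\bar q,\Gamma_I)\le|q-\bar q+\kappa\bar z|$ for every $I$ active at $q$.
\item[\rm(c)] Let $q^\circ$ be the projection of $q$ onto $\Gamma$ and $\zeta(q):=q^\circ-q$. Then $|Z_\kappa(q)-\zeta(q)/\kappa|\le C|q|$, and $\zeta(q)\in L_I$ for some $I$ with $q^\circ\in\Gamma_I$.
\end{itemize}
\end{lem}

\begin{proof}
We begin with (b). Complementarity gives
$\ip{q-q'}{Z_\kappa(q)-Z_\kappa(q')}\le-\kappa|Z_\kappa(q)-Z_\kappa(q')|^2$.
Hence $\kappa Z_\kappa$ and ${\rm Id}+\kappa Z_\kappa$ are nonexpansive. The identity for $\bar z$ holds by definition. The map ${\rm Id}+\kappa Z_\kappa$ sends $\bar q-\kappa\bar z$ to $\bar q$ and sends $q$ into $\Gamma_I$, which proves (b).

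If $\zeta\in L_I$, then $\ip\zeta{D\zeta}=0$, so $(D+D^\top)\zeta=0$. Thus $D_{II}$ and its transpose have the same kernel, and $D_{II}$ maps the orthogonal complement of this kernel bijectively onto itself. This gives the expansion of $R_I$. The formula $Z_\kappa(q)=-R_Iq$ is immediate, and summing it over the affine pieces of $Z_\kappa$ on $[q,q']$ completes (a).

In (c), $\zeta:=\zeta(q)$ is orthogonal to $q^\circ$ and has nonnegative inner product with every element of $\Gamma$. So $\zeta\ge0$ and $D^\top\zeta\le0$. Hence $\ip\zeta{D\zeta}=0$ and $D\zeta=-D^\top\zeta\ge0$. Hoffman's lemma provides $z^\circ\in\SOL(q^\circ)$ with $|z^\circ|\le C|q|$. For $w^\circ:=q^\circ+Dz^\circ$ we have $\ip\zeta{w^\circ}+\ip{z^\circ}{D\zeta}=0$, so both of these nonnegative terms vanish. Therefore $w^\circ$ and $D\zeta$ vanish on the support $I$ of $z^\circ+\zeta$. It follows that $q^\circ\in\Gamma_I$, $\zeta\in L_I$ and $Z_\kappa(q-\kappa z^\circ)=z^\circ+\zeta/\kappa$. By (b), $|Z_\kappa(q)-\zeta/\kappa|\le2|z^\circ|$.
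\end{proof}

\subsection{A norm adapted to finitely many subspaces}

Let $\cI$ be a nonempty finite set and $c\in(0,1]$. A family $A=(A_I)_{I\in\cI}$ of $n\times r$ matrices is \emph{$c$-regular} if $|A_I|\le1/c$ and, for each $\cF\subseteq\cI$, all nonzero singular values of the block row $A_\cF:=(A_I)_{I\in\cF}$ are at least $c$. Let $P_\cF$ be the orthogonal projector onto the range of $A_\cF$, with $P_\emptyset=0$. Put $\theta_0:=0$ and $\theta_i:=\frac12(c^2/4)^{|\cI|-i}$ for $1\le i\le|\cI|$, and define
\[
W_A(y):=\max_{\cF\subseteq\cI}\frac{|y-P_\cF y|}{(1-\theta_{|\cF|}^2)^{1/2}},\qquad V_A(d):=\max\{\ip yd:W_A(y)\le1\}.
\]
These are norms, with $|y|\le W_A(y)\le2|y|$ and $|d|/2\le V_A(d)\le|d|$.

\begin{lem}\label{norm}
There are $c_0,C>0$, depending only on $c$ and $|\cI|$, such that the following hold for $c$-regular families $A,A'$.
\begin{itemize}
\item[\rm(a)] If $\cF$ attains the maximum in $W_A(y)$ and $y^\cF:=y-P_\cF y$, then
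\[
\ip{A_I^\top y}{A_I^\top y^\cF}\ge c_0W_A(y)|A_I^\top y^\cF|\qquad\forall I\in\cI.
\]
\item[\rm(b)] $V_A(d+\sum_I\gamma_IA_IA_I^\top d)\ge V_A(d)+c_0\sum_I\gamma_I|A_I^\top d|$ whenever all $\gamma_I\ge0$.
\item[\rm(c)] $|P_\cF-P'_\cF|\le C|A-A'|$ and $V_{A'}\le(1+C|A-A'|)V_A$.
\end{itemize}
\end{lem}

\begin{proof}
(a) We may assume $W_A(y)=1$. If $I\in\cF$, both sides vanish. Otherwise let $i:=|\cF|$ and $\cF':=\cF\cup\{I\}$. Since $|y|\le1$, we have $|y-y^\cF|\le\theta_i$. Also
\[
|P_{\cF'}y^\cF|^2=|y^\cF|^2-|y-P_{\cF'}y|^2\ge\theta_{i+1}^2-\theta_i^2\ge\theta_{i+1}^2/4.
\]
Hence $|A_I^\top y^\cF|=|A_{\cF'}^\top y^\cF|\ge c\theta_{i+1}/2$, whereas $|A_I^\top(y-y^\cF)|\le\theta_i/c\le c\theta_{i+1}/4$. This proves (a) with $c_0:=c\theta_1/4$.

(b) Let $d\neq0$ and let $y$ attain the maximum in $V_A(d)$. The Karush--Kuhn--Tucker conditions express $d$ as a nonnegative combination of vectors $y^\cF$ as in (a). So $\ip{A_I^\top y}{A_I^\top d}\ge c_0|A_I^\top d|$ for every $I$. Now test the left side of (b) with $y$.

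(c) With the pseudoinverse $A_\cF^+$ we have $({\rm Id}-P'_\cF)P_\cF=({\rm Id}-P'_\cF)(A_\cF-A'_\cF)A_\cF^+$, and $|A_\cF^+|\le1/c$. Exchanging the roles of $A$ and $A'$ gives the first bound. It implies $W_A\le(1+C|A-A'|)W_{A'}$, and the second bound follows by duality.
\end{proof}

\subsection{The complementarity system with an input}

Let $x^*$ be an arc, and put $K_*(t):=K(t,x^*(t))$; define $\nabla K_*$, $B_*$ and $Q_*$ likewise. Let $z^*$ be integrable with $z^*(t)\in\SOL(K_*(t))$ a.e. Set
\[
T_I:=\{t:K_*(t)\in\Gamma_I\},\qquad L(t):=\sum_{I:\,t\in T_I}L_I.
\]

\begin{assu}\label{A1}
{\rm(i)} $D$ is positive semidefinite, $K$ is differentiable in $x$, and $K$, $\nabla K$, $B$ are locally Lipschitz in $(t,x)$.

{\rm(ii) (Passivity)} Near the graph of $x^*$ there is a locally Lipschitz, symmetric positive definite matrix function $Q(t,x)$ such that $QB\zeta=\nabla K\zeta$ for all $\zeta\in\ker(D+D^\top)$.

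{\rm(iii) (Constant kernel)} For every $t$, the subspace $L(t)\cap\ker\nabla K(s,x)$ is the same for all $(s,x)$ near $(t,x^*(t))$.
\end{assu}

Condition (iii) holds if $\nabla K$ is constant. It also holds if $\nabla K_*(t)$ is injective on $L(t)$ for every $t$. Assumption \ref{A1} is in force for the rest of this section. By continuity, $K_*(t)\in\Gamma$ for all $t$.

Let $k_K\ge1$ be a Lipschitz constant of $K$ near the graph of $x^*$, and put
\[
\mathcal M(t):=\co\{\nabla K(t,x):|x-x^*(t)|\le\rho\}.
\]
For small $\rho>0$ we can split $[t_0,t_1]$ into finitely many intervals, called \emph{pieces}, with the following property. Each piece has a family $\cI$ of index sets and subspaces $L^0\subseteq L:=\sum_{I\in\cI}L_I$ such that, for $t$ in the piece,
\begin{gather}
\dist(K_*(t),\Gamma_I)\le2k_K\rho\ \Longrightarrow\ I\in\cI,\label{loc1}\\
ML^0=\{0\},\qquad |M\zeta|\ge c\dist(\zeta,L^0)\qquad\forall M\in\mathcal M(t),\ \zeta\in L.\label{loc2}
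\end{gather}
Indeed, near a given $\bar t$ one can take $\cI=\{I:\bar t\in T_I\}$, and compactness does the rest. We shall decrease $\rho$ finitely many times, which affects neither the pieces nor the constants.

Let $M\in\mathcal M(t)$ and $Q=Q(t,x)$ with $|x-x^*(t)|\le\rho$. Then the family
\begin{equation}\label{fam}
A_I:=Q^{-1/2}M\Pi_I,\qquad I\in\cI,
\end{equation}
is $c$-regular for a uniform $c$. The reason is that, by \eqref{loc2}, the kernel of $A_\cF$ is a fixed subspace, and $A_\cF$ is uniformly bounded below on its orthogonal complement.

\begin{lem}\label{rec}
There is $c_1>0$ with the following property. Let $s_1,\dots,s_N$ be a monotone sequence of times, and let $\cI_j$ be the family of the piece containing $s_j$. Let $M_j\in\mathcal M(s_j)$ and $Q_j=Q(s_j,x_j)$ with $|x_j-x^*(s_j)|\le\rho$. Suppose that $\gamma_{jI}\ge0$, $0\le\chi_j\le c_1$, $\beta_j\ge0$ and
\[
d_j+Q_j^{-1}M_j\sum_{I\in\cI_j}\gamma_{jI}\Pi_IM_j^\top d_j=d_{j-1}+b_j,\qquad|b_j|\le\beta_j+\chi_j(|d_j|+|d_{j-1}|).
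\]
Then
\[
\max_j|d_j|+\sum_{j,I}\gamma_{jI}|\Pi_IM_j^\top d_j|\le C\Big(|d_0|+\sum_j\beta_j\Big).
\]
The constant $C$ depends on the sequences only through an upper bound for $\sum_j\chi_j$ and for the total variations of $(M_j)$ and $(Q_j)$.
\end{lem}

\begin{proof}
Let $V_j(d):=V_A(Q_j^{1/2}d)$, with $A$ given by \eqref{fam} for $(Q_j,M_j)$. These norms are uniformly equivalent to $|\cdot|$. Multiply the recursion by $Q_j^{1/2}$ and apply Lemma \ref{norm}(b). For small $c_1$ the term $\chi_j|d_j|$ can be absorbed, and we get
\[
V_j(d_j)+c_0\sum_I\gamma_{jI}|\Pi_IM_j^\top d_j|\le(1+C\chi_j)V_j(d_{j-1})+C\beta_j.
\]
Within a piece, Lemma \ref{norm}(c) gives $V_j\le(1+C|M_j-M_{j-1}|+C|Q_j-Q_{j-1}|)V_{j-1}$. At the boundedly many changes of piece, $V_j\le CV_{j-1}$. The discrete Gronwall inequality finishes the proof.
\end{proof}

For data $(a,v)\in\R^n\times L^1$, normed by $\|(a,v)\|:=|a|+\|v\|_1$, consider
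\begin{equation}\label{sys}
\dot x=v+B(t,x)(z-z^*),\qquad z\in\SOL(K(t,x))\quad{\rm a.e.},\qquad x(t_0)=a.
\end{equation}
A solution consists of an arc $x$ with $\|x-x^*\|_\infty\le\rho$ and an integrable $z$. The next lemma gives uniqueness of $x$, and it is the key to Theorem \ref{full}.

\begin{lem}\label{sup}
Let $\theta\in[0,1]$, and let $\tilde z$ be a measurable selection of $\SOL(K_*)$ with $|\tilde z-z^*|\le1$. Let $(x,z)$ and $(\hat x,\hat z)$ solve \eqref{sys} with data $(a,v+\theta B_*(\tilde z-z^*))$ and $(a,v)$, respectively. For $\varrho>k_K\max\{\|x-x^*\|_\infty,\|\hat x-x^*\|_\infty\}$ put
\[
\Sigma_\varrho(x):=\max\big\{|\Pi_I(K(t,x(t))-K_*(t))|:\ (t,I)\text{ with }\dist(K_*(t),\Gamma_I)\le\varrho\big\}.
\]
Then
\[
\|x-\hat x\|_\infty\le C\big(\Sigma_\varrho(x)+\theta\|x-x^*\|_\infty+\theta\|z-z^*\|_1\big),
\]
where $C$ depends on the solutions only through a bound for $\|v\|_1+\|z\|_1+\|\hat z\|_1$. If $\theta=0$, then $x=\hat x$.
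\end{lem}

\begin{proof}
Let $d:=x-\hat x$, $M:=\int_0^1\nabla K(t,\hat x+\sigma d)\,d\sigma$, $Q:=Q(t,x)$ and $e:=Q^{1/2}d$, and define $A$ by \eqref{fam}. Put
\[
\chi:=1+|v|+|z|+|\hat z|+|z^*|,\qquad\beta:=\theta|x-x^*|+\theta|z-z^*|.
\]
Write $\Sigma:=\Sigma_\varrho(x)$ if $\theta>0$, and $\Sigma:=0$ if $\theta=0$. Subtracting the two equations gives
\[
\dot d=B(t,x)\big[(1-\theta)(z-\hat z)+\theta(\tilde z-\hat z)\big]+O(\chi|d|+\beta).
\]

Fix $t$. By Lemma \ref{lcp}(b), $z$, $\hat z$ and $\tilde z$ are the values of $Z_\kappa$ at points that tend to $K(t,x)$, $K(t,\hat x)$ and $K_*$ as $\kappa\to0$. Note that $K(t,x)-K(t,\hat x)=M^\top d$. By Lemma \ref{lcp}(a), the bracket equals $-\varpi+O(|d|+\beta)+o(1)$, where $\varpi$ is a nonnegative combination of vectors $\Pi_I(M^\top d+y)$. Here $y=o(1)$ or, if $\theta>0$, $y=K_*-K(t,x)+o(1)$. For small $\kappa$, Lemma \ref{lcp}(b) and \eqref{loc1} show that each $I$ that occurs belongs to $\cI$ and satisfies $|\Pi_Iy|\le\Sigma+o(1)$.

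Since $|\varpi|\le C\chi$, passivity gives $B\varpi=Q^{-1}M\varpi+O(\chi|d|)$. Therefore $\dot e$ is a nonnegative combination of vectors $-A_I(A_I^\top e+\Pi_Iy)$, up to an error $O(\chi|e|+\beta)+o(1)$.

On each piece, $W(t):=W_{A(t)}(e(t))$ is absolutely continuous, and $|\dot P_\cF|\le C\chi$ by Lemma \ref{norm}(c). Almost everywhere, $\dot W$ equals the derivative of any term $\cF$ attaining the maximum. If $c_0W>\Sigma$ and $\kappa$ is small, Lemma \ref{norm}(a) gives
\[
\ip{e^\cF}{A_I(A_I^\top e+\Pi_Iy)}\ge(c_0W-|\Pi_Iy|)\,|A_I^\top e^\cF|\ge0.
\]
Letting $\kappa\to0$, we obtain $\dot W\le C(\chi W+\beta)$ a.e.\ on $\{c_0W>\Sigma\}$. Apply Gronwall's inequality to $\max\{W,\Sigma/c_0\}$ on the successive pieces.
\end{proof}

We now define the sampled system. Split $[t_0,t_1]$ into $N$ intervals $\Delta_j$ of length $\tau$. A sequence indexed by $j$ is identified with the step function that takes its $j$th value on $\Delta_j$. Choose $s_j$ in the interior of $\Delta_j$ so that $z_j^*:=z^*(s_j)\in\SOL(K_*(s_j))$ and $(z_j^*)\to z^*$ in $L^1$ as $\tau\to0$. This is possible because $\sum_j\tau^{-1}\int_{\Delta_j}\int_{\Delta_j}|z^*(t)-z^*(s)|\,dt\,ds\to0$. Put $s_0:=t_0$, $s_{N+1}:=t_1$, $\kappa:=\tau^2$ and
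\[
z_j(x):=Z_\kappa(K(s_j,x)-\kappa z_j^*),\qquad\Theta_j(x):=x-\tau B(s_j,x)(z_j(x)-z_j^*).
\]
A \emph{sampled solution} with data $(a,v)$ is a right-continuous function $x$ such that
\[
x(t_0)=a,\qquad\dot x=v\ \text{ between the }s_j,\qquad x(s_j-)=\Theta_j(x_j),\quad x_j:=x(s_j).
\]
We write $z_j:=z_j(x_j)$ and call $x$ \emph{small} if $\max_j|x_j-x^*(s_j)|+\tau\sum_j|z_j-z_j^*|<\rho$. By Lemma \ref{lcp}(b), $x^*$ is a sampled solution with data $(a^*,v^*):=(x^*(t_0),\dot x^*)$.

\begin{prop}\label{stab}
There are $\rho_0,C_0>0$ such that the following hold on
\[
\mathcal D:=\{(a,v):K(t_0,a)\in\Gamma,\ \|(a,v)-(a^*,v^*)\|\le\rho_0\}.
\]
\begin{itemize}
\item[\rm(a)] For small $\tau$ there is exactly one small sampled solution $\cS_\tau(a,v)$. Any two of these satisfy $\|x-x'\|_\infty+\tau\sum_j|z_j-z_j'|\le C_0\|(a,v)-(a',v')\|$.
\item[\rm(b)] System \eqref{sys} has a solution with $\|x-x^*\|_\infty+\|z-z^*\|_1\le C_0\|(a,v)-(a^*,v^*)\|$. The arc $x=:\cS(a,v)$ is unique, and $\cS$ is $C_0$-Lipschitz into the supremum norm.
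\item[\rm(c)] For each integrable $\bar k$, $\|\cS_\tau(a,v)-\cS(a,v)\|_\infty\to0$ as $\tau\to0$, uniformly on $\{(a,v)\in\mathcal D:|v|\le\bar k\}$.
\end{itemize}
\end{prop}

\begin{proof}
(a) For $(x_j)\in\R^{nN}$ let $Y_1:=\Theta_1(x_1)$ and $Y_j:=\Theta_j(x_j)-x_{j-1}$ for $j\ge2$. Let $Y^*$ be the value of $Y$ at $(x^*(s_j))$. Let $\mathcal O$ be the open set of small sequences with $\sum_j|Y_j-Y_j^*|<\rho$. The sequences in $\mathcal O$ have uniformly bounded variation.

Take two points of $\mathcal O$. Put $d_0:=0$, $d_j:=x_j-x_j'$, $Q_j:=Q(s_j,x_j)$ and $M_j:=\int_0^1\nabla K(s_j,x_j'+\sigma d_j)\,d\sigma$. By Lemma \ref{lcp} and \eqref{loc1},
\[
\tau(z_j-z_j')=-\varpi_j+O(\tau|d_j|),\qquad\varpi_j=\sum_{I\in\cI_j}\gamma_{jI}\Pi_IM_j^\top d_j,\qquad\gamma_{jI}\ge0.
\]
Passivity gives $B(s_j,x_j)\varpi_j=Q_j^{-1}M_j\varpi_j+O(|\varpi_j||d_j|)$. Hence $(d_j)$ satisfies the recursion of Lemma \ref{rec} with
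\[
\beta_j=|Y_j-Y_j'|,\qquad\chi_j=C\tau(1+|z_j-z_j^*|+|z_j'-z_j^*|).
\]
Here $\chi_j\le c_1$ for small $\rho$ and $\tau$. Consequently, for some $C_1\ge1$,
\begin{equation}\label{inv}
\max_j|x_j-x_j'|+\tau\sum_j|z_j-z_j'|\le C_1\sum_j|Y_j-Y_j'|.
\end{equation}
So $Y$ is continuous and injective on $\mathcal O$, and $Y(\mathcal O)$ is open by invariance of domain. By \eqref{inv} with $x'=x^*$, the intersection of $Y(\mathcal O)$ with the ball $\{\sum_j|Y_j-Y_j^*|<\rho/C_1\}$ is also closed in that ball. Thus $Y(\mathcal O)$ contains the ball. Sampled solutions are characterized by $Y_1=a+\int_{t_0}^{s_1}v$ and $Y_j=\int_{s_{j-1}}^{s_j}v$. This proves (a), with $C_0:=C_1+1$ and $\rho_0<\rho/C_0$.

(b), (c) We first show that for $|x-x^*(t)|\le\rho$,
\begin{equation}\label{coer}
\ip{\nabla K(t,x)\zeta}{B(t,x)\zeta}\ge c|\zeta|^2,\qquad\zeta:=\zeta(K(t,x)).
\end{equation}
Write $q:=K(t,x)$. Since $|q^\circ-K_*(t)|\le k_K\rho$, Lemma \ref{lcp}(c) and \eqref{loc1} give $\zeta\in L$. By \eqref{loc2}, $q-K_*(t)\perp L^0$, so the polyhedron $\Gamma\cap(q+(L^0)^\perp)$ is nonempty. By Hoffman's lemma it contains a point $q'$ with $|q'-q|\le C|\zeta|$. Then
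\[
|\zeta|^2=-\ip\zeta q\le\ip\zeta{q'-q}\le C|\zeta|\dist(\zeta,L^0)\le C|\zeta||\nabla K(t,x)\zeta|,
\]
and passivity yields \eqref{coer}.

Now consider a small sampled solution with data in $\mathcal D$ and $|v|\le\bar k$. Put $x_0:=a$, $K_j:=K(s_j,x_j)$ and $\zeta_j:=\zeta(K_j)$, so that $\zeta_0=0$. Let
\[
\sigma_j:=|\zeta_j|/\tau,\qquad\alpha_j:=\tau(1+|z_j^*|)+\int_{s_{j-1}}^{s_j}\bar k.
\]
Lemma \ref{lcp}(b),(c) gives $\tau z_j=\zeta_j/\tau+O(\alpha_j)$. Hence
\begin{align*}
x_j-x_{j-1}&=B(s_j,x_j)\zeta_j/\tau+O(\alpha_j),\\
K_j-K_{j-1}&=\nabla K(s_j,x_j)^\top(x_j-x_{j-1})+O(\tau+|x_j-x_{j-1}|^2).
\end{align*}
We have $\ip{\zeta_j}{K_j}\le0$ and $K_{j-1}+\zeta_{j-1}\in\Gamma$, so $\ip{\zeta_j}{K_j-K_{j-1}}\le|\zeta_j||\zeta_{j-1}|$. Also $|x_j-x_{j-1}|\le3\rho$ for small $\tau$. Together with \eqref{coer} this gives
\[
c\sigma_j\le\tau\sigma_{j-1}+C\alpha_j+C\rho\sigma_j.
\]
For small $\rho$ we conclude that $\sigma_j\le C(\alpha_j+\tau\sigma_{j-1})$. Thus $\sum_j\sigma_j$ is bounded and $|z_j|\le C\alpha_j/\tau+C\sigma_{j-1}$. The step functions $(\alpha_j/\tau)$ are uniformly integrable along any sequence $\tau\to0$, and hence so are the $(z_j)$.

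Let $\tau\to0$ along a sequence, with data as above such that $a_\tau\to a$ and $v_\tau\rightharpoonup v$ in $L^1$. Along a subsequence, $(z_j)\rightharpoonup z$ in $L^1$ and the sampled solutions converge uniformly to an arc $x$. The pair $(x,z)$ satisfies the differential equation in \eqref{sys}. We have $z_j\in\SOL(q_j)$ for $q_j:=K_j+\kappa(z_j-z_j^*)$, and $(q_j)\to K(\cdot,x)$ uniformly because $\kappa|z_j-z^*_j|\le\tau\rho$. Hence $z\ge0$ and $K(\cdot,x)+Dz\ge0$. Weak lower semicontinuity of $\int\ip z{Dz}$ gives $\int\ip z{K(\cdot,x)+Dz}\le0$. So $(x,z)$ solves \eqref{sys}.

The arc $x$ is unique by Lemma \ref{sup}, and the bounds in (b) follow from (a). We have shown that $\cS_\tau(a_\tau,v_\tau)\to\cS(a,v)$ for every convergent sequence of data. The set in (c) is compact and metrizable when $L^1$ carries its weak topology. Therefore $\cS$ is continuous on this set and the convergence is uniform.
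\end{proof}

\section{Necessary optimality conditions for the OCPEC}

A triple $(x,u,z)$ is admissible if $x$ is an arc, $u$ is measurable, $z$ is integrable, the cost is finite, and the constraints of $(P)$ hold. Let $R:[t_0,t_1]\to(0,\infty]$ be measurable. An admissible $(x^*,u^*,z^*)$ is a \emph{local minimizer of radius} $R(\cdot)$ if, for some $\epsilon>0$, it minimizes $J$ among the admissible triples with
\begin{equation}\label{nbhd}
\|x-x^*\|_\infty\le\epsilon,\qquad|u-u^*|\le R\ \ {\rm a.e.},\qquad\|\dot x-\dot x^*\|_1+\|z-z^*\|_1\le\epsilon.
\end{equation}
Put $J^*:=J(x^*,u^*)$, $w^*:=K_*+Dz^*$, and
\begin{gather*}
\bar\phi(t,x,u):=\phi(t,x,u)+B(t,x)z^*(t),\\
S_*^{\epsilon,R}(t):=\{(x,u)\in S(t):|x-x^*(t)|\le\epsilon,\ |u-u^*(t)|\le R(t)\}.
\end{gather*}

\begin{assu}\label{A2}
{\rm(i)} $\phi$, $F$ and the graph of $S$ are Lebesgue$\,\times\,$Borel measurable, $S(t)$ and $E$ are closed, and $f$ is locally Lipschitz. Moreover, $K(t_0,a)\in\Gamma$ for all $(a,e)\in E$.

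{\rm(ii)} For almost every $t$, on a neighborhood of $S_*^{\epsilon,R}(t)$,
\[
|(\phi,F)(t,x,u)-(\phi,F)(t,x',u')|\le k_x(t)|x-x'|+k_u(t)|u-u'|.
\]

{\rm(iii)} For almost every $t$, $|\alpha|\le k_S(t)|\beta|$ whenever $(x,u)\in S_*^{\epsilon,R}(t)$ and $(\alpha,\beta)\in\cN^P_{S(t)}(x,u)$.

{\rm(iv)} $k_S$ is positive and measurable, $k_x$ and $k_Sk_u$ are integrable, and $R\ge\eta k_S$ a.e.\ for some $\eta>0$.
\end{assu}

For $r=0$ these are the hypotheses of \cite{GY}, with the Lipschitz condition read on a neighborhood as in \cite{CP}. Every admissible arc satisfies $K(t_0,x(t_0))\in\Gamma$, so the last requirement in (i) can always be met by shrinking $E$.

\begin{thm}\label{main}
Let $(x^*,u^*,z^*)$ be a local minimizer of radius $R(\cdot)$ for $(P)$, and let Assumptions \ref{A1} and \ref{A2} hold. Then there exist $\lambda_0\in\{0,1\}$, a function $p$ of bounded variation, functions $\xi\in L^1$ and $\lambda^z,\lambda^w\in L^\infty$, and finite $L_I$-valued measures $\nu^I$ supported in $T_I$, such that the following hold with $\nu:=\lambda^w\,dt+\sum_I\nu^I$:
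\begin{itemize}
\item[\rm(i)] the nontriviality condition $(\lambda_0,p(t_1+))\ne0$;
\item[\rm(ii)] the transversality condition
\[
(p(t_0-),-p(t_1+))\in\lambda_0\partial^Lf(x^*(t_0),x^*(t_1))+\cN^L_E(x^*(t_0),x^*(t_1));
\]
\item[\rm(iii)] the adjoint equation $dp=\xi\,dt-\nabla K_*\,d\nu$, where almost everywhere
\begin{gather}
\xi\in\co\big\{\xi':(\xi',0)\in\partial^L\{-\ip p{\bar\phi}+\lambda_0F\}(x^*,u^*)+\cN^L_{S(t)}(x^*,u^*)\big\},\label{euler}\\
B_*^\top p+\lambda^z+D^\top\lambda^w=0,\qquad\lambda^z_iz_i^*=\lambda^w_iw_i^*=0\quad\forall i;\label{alg}
\end{gather}
\item[\rm(iv)] the Weierstrass condition in $u$: for almost every $t$, $u^*(t)$ maximizes $\ip{p(t)}{\phi(t,x^*(t),u)}-\lambda_0F(t,x^*(t),u)$ over all $u$ with $(x^*(t),u)\in S(t)$ and $|u-u^*(t)|<R(t)$;
\item[\rm(v)] the jump condition: for every $t\in[t_0,t_1]$,
\[
\ip{Q_*(t)^{-1}p(t-)}{p(t-)}\le\ip{Q_*(t)^{-1}p(t+)}{p(t+)};
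\]
\item[\rm(vi)] the sign conditions, outside a countable set containing the jumps of $p$: each measure $\ip{B_*^\top p}{d\nu^I}$ is nonpositive; and if the $i$th column of $D$ is zero, then, with $\lambda_i^z=-(B_*^\top p)_i$, the positive part of the component $\nu_i$ is concentrated on $\{\lambda_i^z\ge0\}$ and its negative part on $\{\lambda_i^z=0\}$.
\end{itemize}
\end{thm}

\begin{proof}
Replacing $u$ by $u/k_S(t)$ changes none of the conclusions, so we assume $k_S\equiv1$ and $R\ge\eta$. Choose an integrable $k\ge1+|\dot x^*|$ such that $k(t)$ is a Lipschitz constant of $\bar\phi$ and $F$ on a neighborhood of $S_*^{\epsilon,R}(t)$. Call a point of such a set \emph{interior} if both inequalities defining the set are strict. At interior points, $|\alpha|\le|\beta|$ holds also for limiting normals.

\smallskip
\emph{Step 1: penalization.} Let $\ell$ be a large integer. The constants $C,c$ below do not depend on $\ell$. Put $\delta:=\ell^{-3}$, $R_\ell:=\min\{R,\ell\}$, $\Omega(t):=S_*^{\epsilon,R_\ell}(t)$ and
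\[
b(t,y,u):=\tfrac14\max\big\{0,\ |y-x^*(t)|-\epsilon+\ell^{-1},\ |u-u^*(t)|-R_\ell(t)+\ell^{-1}\big\}.
\]
Consider the tuples $\omega=(a,e,y,u)$ in which $(a,e)\in E$ and $(y,u)$ is a measurable selection of $\Omega$. They form a complete metric space under
\[
d(\omega,\omega'):=|a-a'|+|e-e'|+\int k\,|(y,u)-(y',u')|.
\]
Let $\mathcal X$ be the closed ball of a small fixed radius about $\omega^*:=(x^*(t_0),x^*(t_1),x^*,u^*)$. For $\omega\in\mathcal X$ put $v_\omega:=\bar\phi(\cdot,y,u)$, $x_\omega:=\cS(a,v_\omega)$ and
\begin{align*}
\Phi(\omega)&:=\max\Big\{f(a,e)+\int F(t,y,u)-J^*+\delta^2,\ |x_\omega(t_1)-e|\Big\},\\
\cP(\omega)&:=\Phi(\omega)+\int k\,\big(|x_\omega-y|+b(t,y,u)\big).
\end{align*}
We have $\Phi(\omega)+\int k|x_\omega-y|>0$ on $\mathcal X$. Otherwise Proposition \ref{stab}(b) would give an admissible triple satisfying \eqref{nbhd} with cost at most $J^*-\delta^2$.

Since $\cP\ge0$ and $\cP(\omega^*)=\delta^2$, Ekeland's principle gives $\bar\omega$ with $d(\bar\omega,\omega^*)\le\delta$ that minimizes $\cP+\delta d(\cdot,\bar\omega)$.

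Define $\Phi_\tau$ and $\cP_\tau$ by replacing $\cS$ with $\cS_\tau$ and $|x-y|$ with $(|x-y|^2+\tau^2)^{1/2}$. Since $|v_\omega-\dot x^*|\le2\ell k$, Proposition \ref{stab}(c) shows that $\cP_\tau\to\cP$ uniformly on $\mathcal X$. Apply Ekeland's principle to $\cP_\tau+\delta d(\cdot,\bar\omega)$. It gives points $\omega_\tau\to\bar\omega$ such that $\omega_\tau$ minimizes $\cP_\tau+2\delta d(\cdot,\omega_\tau)$.

Fix $\tau\le\delta$ so small that $\omega_\tau=:(a_\ell,e_\ell,y_\ell,u_\ell)$ and its sampled solution $x$ satisfy
\begin{equation}\label{pos}
d(\omega_\tau,\omega^*)\le2\delta,\qquad\Phi_\tau(\omega_\tau)+\int k|x-y_\ell|>\tau\int k.
\end{equation}
By Proposition \ref{stab}(a),
\begin{equation}\label{close}
\|x-x^*\|_\infty+\tau\sum_j|z_j-z_j^*|\le C\delta.
\end{equation}

\emph{Step 2: multipliers of the sampled problem.} Introduce one state $X^j$ for each interval $[s_j,s_{j+1}]$, with velocity $\bar\phi(t,y,u)$ on that interval and zero elsewhere. Add a constant state $e$, and states that accumulate $\int F$ and the integral in $d(\cdot,\omega_\tau)$. The jumps become the endpoint constraints $X^{j-1}(t_1)=\Theta_j(X^j(t_0))$. Smallness is an open condition, so $\omega_\tau$ gives a $W^{1,1}$ local minimizer of a problem covered by Proposition \ref{PMP}, with control $(y,u)$. Concatenating the adjoint arcs of the $X^j$, we obtain a function $p$ with
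\[
\dot p=\xi:=\bar\lambda k\,\frac{x-y_\ell}{(|x-y_\ell|^2+\tau^2)^{1/2}}\ \text{ between the }s_j,\qquad p(s_j+)\in\partial^L\ip{p(s_j-)}{\Theta_j}(x_j).
\]

Put $M_j:=\nabla K(s_j,x_j)$, $Q_j:=Q(s_j,x_j)$, $\pi_j:=B(s_j,x_j)^\top p(s_j-)$ and $q_j:=K(s_j,x_j)-\kappa z_j^*$. Freezing $B$ at $x_j$ changes $\Theta_j$ by a map whose Lipschitz modulus at $x_j$ is at most $C\tau|z_j-z_j^*|$. The sum and chain rules therefore give
\begin{equation}\label{jump}
p(s_j+)=p(s_j-)-M_j\hat\nu_j+O\big(\tau|z_j-z_j^*||p(s_j-)|\big),\qquad-\hat\nu_j\in\partial^L\ip{-\tau\pi_j}{Z_\kappa}(q_j).
\end{equation}

We use the last inclusion in two ways. First, it says that $(-\hat\nu_j,\tau\pi_j)$ is a limiting normal to the graph of $Z_\kappa$. This graph is the preimage of $\mathcal C$ under the isomorphism $(q,z)\mapsto(z,q+Dz+\kappa z)$. Hence, with $w_j:=q_j+Dz_j+\kappa z_j$, there is $\hat\mu_j$ such that
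\begin{equation}\label{discM}
\tau\pi_j+\hat\mu_j+D^\top\hat\nu_j+\tau^2\hat\nu_j=0,\qquad-(\hat\mu_j,\hat\nu_j)\in\cN^L_{\mathcal C}(z_j,w_j).
\end{equation}
Second, $-\hat\nu_j$ is a convex combination of the gradients $\tau R_I^\top\pi_j$ with $I$ active at $q_j$. By Lemma \ref{lcp}(a),
\begin{equation}\label{split}
\hat\nu_j=\tau\lambda_j^w+\sum_I\hat\nu_j^I,\qquad\hat\nu_j^I=-\gamma_{jI}\Pi_I\pi_j,\qquad\gamma_{jI}\ge0,\qquad|\lambda_j^w|\le C|p(s_j-)|.
\end{equation}
Only sets active at $q_j$ occur here, and $\lambda^w_{j,i}=0$ if $w_{j,i}>0$.

By passivity, $\Pi_I\pi_j=\Pi_IM_j^\top d_j$ for $d_j:=Q_j^{-1}p(s_j-)$. Thus
\begin{equation}\label{back}
d_j+Q_j^{-1}M_j\sum_I\gamma_{jI}\Pi_IM_j^\top d_j=Q_j^{-1}p(s_j+)+O\big(\tau(1+|z_j-z_j^*|)|d_j|\big).
\end{equation}
Suppose that $|\xi|\le2k|p|+\vartheta$ for some integrable $\vartheta\ge0$. Put $Q_{N+1}:=Q_N$ and $d_{N+1}:=Q_N^{-1}p(t_1)$. By Gronwall's inequality on $[s_j,s_{j+1}]$,
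\[
|Q_j^{-1}p(s_j+)-d_{j+1}|\le C\Big(|Q_j-Q_{j+1}|+\int_{s_j}^{s_{j+1}}k\Big)|d_{j+1}|+C\int_{s_j}^{s_{j+1}}\vartheta.
\]
The sequence $(x_j)$ has uniformly bounded variation, and for large $\ell$ the coefficients of $|d_j|$ and $|d_{j+1}|$ in these errors are at most $c_1$. Lemma \ref{rec}, applied in reversed order, gives
\begin{equation}\label{bound}
\|p\|_\infty+\sum_{j,I}|\hat\nu_j^I|\le C(|p(t_1)|+\|\vartheta\|_1).
\end{equation}

If $\bar\lambda=0$, then $\xi=0$ and $p(t_1)=0$, so $p=0$ by \eqref{bound}. The adjoints of the auxiliary states would vanish too, since they are constant and those states are free at $t_1$. This is impossible, so $\bar\lambda=1$.

The rule for the subdifferential of a maximum now gives $\lambda\in[0,1]$ such that
\begin{equation}\label{trans}
(p(t_0),-p(t_1))\in\lambda\partial^Lf(a_\ell,e_\ell)+\cN_E^L(a_\ell,e_\ell)+O(\delta),
\end{equation}
and $\sigma:=\lambda+|p(t_1)|$ equals $1$ if $\Phi_\tau(\omega_\tau)>0$. For almost every $t$, the point $(y_\ell,u_\ell)(t)$ minimizes over $\Omega(t)$ the function
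\begin{equation}\label{ptw}
-\ip p{\bar\phi(t,y,u)}+\lambda F(t,y,u)+k\Big[(|x-y|^2+\tau^2)^{1/2}+b(t,y,u)+2\delta|(y,u)-(y_\ell,u_\ell)|\Big].
\end{equation}

\emph{Step 3: normalization.} If $(y_\ell,u_\ell)(t)$ is interior to $\Omega(t)$, then minimality in \eqref{ptw} gives
\begin{equation}\label{stat}
(\xi,0)\in\partial^L\{-\ip p{\bar\phi}+\lambda F\}+k\,\partial^Lb+\cN^L_{S(t)}+2\delta k\,\mathbb B\qquad\text{at }(y_\ell,u_\ell),
\end{equation}
where $\mathbb B$ is the closed unit ball. The subgradients $(b_y,b_u)$ of $b$ satisfy $|b_y|+|b_u|\le1/4$. Hence the bounded slope condition yields
\begin{equation}\label{xi}
|\xi|\le2k(|p|+\lambda+2\delta)+k/4.
\end{equation}
Let $E_\ell$ be the set of times at which $|(y_\ell,u_\ell)-(x^*,u^*)|\ge\min\{\epsilon,\eta\}/2$. By \eqref{pos}, $\int_{E_\ell}k\le C\delta$. Outside $E_\ell$ the point is interior and $b$ vanishes near it, so the term $k/4$ can be dropped from \eqref{xi}. On $E_\ell$ we use $|\xi|\le k$. Then \eqref{bound} becomes
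\begin{equation}\label{bound2}
\|p\|_\infty+\sum_{j,I}|\hat\nu_j^I|\le C(\sigma+\delta).
\end{equation}

We claim that $\sigma\ge c\ell^{-2}$. This is clear if $\Phi_\tau(\omega_\tau)>0$. Otherwise \eqref{pos} gives a set of positive measure on which $|x-y_\ell|>\tau$, and hence $|\xi|\ge k/2$. Take $t$ in this set. If $(y_\ell,u_\ell)(t)$ is interior, then \eqref{xi} gives $|p(t)|+\lambda+2\delta\ge1/8$. If it is not, then $b=1/(4\ell)$ at this point, and comparison with $(x^*,u^*)(t)$ in \eqref{ptw} gives
\[
\frac1{4\ell}\le2\ell\,(|p(t)|+\lambda+2\delta)+|x(t)-x^*(t)|.
\]
In both cases \eqref{close}, \eqref{bound2} and $\delta=\ell^{-3}$ prove the claim for large $\ell$.

Divide all multipliers, and the function \eqref{ptw}, by $\sigma$. Write $\lambda_\ell,p_\ell,\xi_\ell$ for the normalized $\lambda,p,\xi$, and keep the other symbols. Then $\delta/\sigma\to0$ and $\lambda_\ell+|p_\ell(t_1)|=1$, and the left side of \eqref{bound2} is bounded. Moreover $|\xi_\ell|\le Ck$ outside $E_\ell$, and $\int_{E_\ell}|\xi_\ell|\to0$.

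\smallskip
\emph{Step 4: proof of (i)--(iv).} By \eqref{jump} and \eqref{split}, the $p_\ell$ have uniformly bounded variation. Pass to a subsequence along which:
\begin{itemize}
\item $\lambda_\ell\to\lambda_0$, $p_\ell(t_0)\to p(t_0-)$, and $\xi_\ell\rightharpoonup\xi$ in $L^1$;
\item $(\lambda_j^w)\to\lambda^w$ weakly$^*$ in $L^\infty$;
\item $dp_\ell$, $|dp_\ell|$, and the measures with atoms $\hat\nu_j^I$ at $s_j$ converge weakly$^*$ to $dp$, $\mathfrak m$ and $\nu^I$, respectively;
\item $(y_\ell,u_\ell)\to(x^*,u^*)$, $(z_j)\to z^*$ and $(w_j)\to w^*$ almost everywhere.
\end{itemize}
Let $\mathcal A$ be the countable set of atoms of $\mathfrak m$. Then
\begin{equation}\label{cc}
p_\ell(t_\ell\pm)\to p(t)\qquad\text{whenever }t_\ell\to t\notin\mathcal A.
\end{equation}
Also $p_\ell(t_1)\to p(t_1+)$. This gives (i), and (ii) follows from \eqref{trans}.

If $\hat\nu_j^I\ne0$, then $\dist(K_*(s_j),\Gamma_I)\le C\delta$ by Lemma \ref{lcp}(b) and \eqref{close}. So $\nu^I$ is supported in $T_I$. The error terms in \eqref{jump} sum to $O(\delta)$, so the adjoint equation holds in the limit.

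Since $\lambda^w_{j,i}=0$ when $w_{j,i}>0$, we have $\lambda_i^w=0$ a.e.\ on $\{w_i^*>0\}$. Define $\lambda^z:=-B_*^\top p-D^\top\lambda^w$. It is the weak$^*$ limit of $(-\pi_j-D^\top\lambda_j^w)$. If $z_{j,i}>0$, then $\hat\mu_{j,i}=0$, and $i$ belongs to every active $I$, so that $(D^\top\hat\nu_j^I)_i=0$. Then \eqref{discM} gives $(-\pi_j-D^\top\lambda_j^w)_i=\tau\hat\nu_{j,i}$, which tends to zero uniformly. This proves \eqref{alg}.

For almost every $t$ we have $t\notin E_\ell$ for large $\ell$, and $\xi_\ell(t)$ is bounded. By \eqref{stat} and the closedness of $\partial^L$ and $\cN^L$, its cluster points lie in the set in braces in \eqref{euler}. That set is compact by the bounded slope condition. Mazur's lemma now gives \eqref{euler}.

If $u$ is as in (iv), then for large $\ell$ the point $(x^*(t),u)$ lies in $\Omega(t)$ and $b$ vanishes there. Comparing it with $(y_\ell,u_\ell)(t)$ in \eqref{ptw} gives the Weierstrass inequality up to an error $O(\delta/\sigma)$, by \eqref{close}. Letting $\ell\to\infty$ proves (iv).

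\smallskip
\emph{Step 5: proof of (v) and (vi).} Let $n_\ell(t):=\ip{Q(t,x(t))^{-1}p_\ell(t)}{p_\ell(t)}^{1/2}$. Taking the inner product of \eqref{back} with $Q_jd_j$ shows that
\[
n_\ell(s_j-)\le n_\ell(s_j+)+C\tau(1+|z_j-z_j^*|).
\]
Between the $s_j$ we have $|\dot n_\ell|\le C(1+|\dot x|+|\xi_\ell|)$. Therefore $n_\ell(s)\le n_\ell(s')+C\int_s^{s'}k+o(1)$ for fixed $s<s'$. Let $\ell\to\infty$, and then let $s\uparrow t$ and $s'\downarrow t$ outside $\mathcal A$. If $t=t_0$ keep $s=t_0$, and if $t=t_1$ keep $s'=t_1$. This proves (v).

Let $t\notin\mathcal A$ and $\pi:=B_*^\top p$. Suppose that $\Pi_I\pi(t)\ne0$. By \eqref{cc} and \eqref{split}, there is a neighborhood of $t$ on which, for large $\ell$, all $\hat\nu_j^I$ lie in the closed convex cone of half-angle $\pi/4$ about $-\Pi_I\pi(t)$. On a smaller neighborhood both $\nu^I$ and $-\Pi_I\pi$ take values in this cone, so $\ip\pi{d\nu^I}\le0$ there. Where $\Pi_I\pi=0$, this measure vanishes.

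Now let the $i$th column of $D$ be zero, and suppose that $\lambda_i^z(t)=-\pi_i(t)\ne0$. By \eqref{discM}, $\hat\mu_{j,i}/\tau=-\pi_{j,i}-\tau\hat\nu_{j,i}$. So on a neighborhood of $t$, for large $\ell$, $\hat\mu_{j,i}$ has the strict sign of $\lambda_i^z(t)$. By \eqref{Msign}, $\hat\nu_{j,i}\ge0$ there if this sign is positive, and $\hat\nu_{j,i}=0$ if it is negative. The same holds for $\nu_i$ on that neighborhood. In both arguments countably many neighborhoods suffice, and (vi) follows.

Finally, if $\lambda_0>0$, divide all multipliers by $\lambda_0$.
\end{proof}

\begin{cor}\label{explicit}
In Theorem \ref{main}, let $S(t)$ be given by \eqref{S}. Suppose that $U$ is measurable with closed values, and that $g,h,G,H$ are measurable in $t$ and strictly differentiable in $(x,u)$. Suppose also that, for almost every $t$, the local error bound
\[
\dist((x,u),S(t))\le C(t)\big(|g_+|+|h|+\dist((G,H),\mathcal C)\big)
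\]
holds for $(x,u)\in\R^n\times U(t)$ near $(x^*(t),u^*(t))$. Then there are measurable $\lambda^g\ge0$, $\lambda^h,\lambda^G,\lambda^H$ such that, almost everywhere along $(x^*,u^*)$, $\lambda_i^gg_i=\lambda_i^GG_i=\lambda_i^HH_i=0$ for all $i$, and
\[
(\xi,0)\in\partial^C\{-\ip p{\bar\phi}+\lambda_0F\}+\{0\}\times\cN^C_{U(t)}(u^*)+\nabla_{x,u}\big(g^\top\lambda^g+h^\top\lambda^h-G^\top\lambda^G-H^\top\lambda^H\big).
\]
\end{cor}

\begin{proof}
The argument is the one used for \cite[Theorem 3.1]{GY}. Under the error bound, every element of $\cN^L_{S(t)}(x^*,u^*)$ is the sum of a gradient of the displayed form and an element of $\{0\}\times\cN^L_{U(t)}(u^*)$. The union of the displayed right side over the allowed multipliers is convex, so it contains $(\xi,0)$ by \eqref{euler}. The multipliers can be chosen measurably by \cite[Theorem 14.16]{RW}.
\end{proof}

\begin{rem}
If $r=0$, then $p$ is an arc, and \eqref{euler} gives $|\dot p|\le2k(|p|+\lambda_0)$. So $(\lambda_0,p(t))\ne0$ for all $t$, and Corollary \ref{explicit} is \cite[Theorem 3.1]{GY}. If $D$ is positive definite, all $L_I$ are trivial and $p$ is again an arc. If the final state is free, then (i) and (ii) force $\lambda_0=1$. For other sets $E$ an abnormal multiplier may be concentrated at $t_1$, as in problems with state constraints.
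\end{rem}

We turn to the Weierstrass condition in $z$. The terminal constraint is \emph{calm} if there is $\Lambda_0$ such that, after decreasing $\epsilon$ if necessary,
\[
\int F(t,x,u)\,dt+f(x(t_0),e)+\Lambda_0|x(t_1)-e|\ge J^*
\]
whenever $(x,u,z)$ satisfies \eqref{nbhd} and all constraints of $(P)$ except the endpoint constraint, $(x(t_0),e)\in E$, and $|e-x^*(t_1)|\le\epsilon$. Since $f$ is locally Lipschitz, this holds at every local minimizer if $E=E_0\times\R^n$.

\begin{thm}\label{full}
In addition to the hypotheses of Theorem \ref{main}, let the terminal constraint be calm. Then there are multipliers of the kind described there that satisfy {\rm(i)--(iv)} with $\lambda_0=1$ and, for almost every $t$,
\begin{equation}\label{Wz}
\ip{p(t)}{B_*(t)z}\le\ip{p(t)}{B_*(t)z^*(t)}\qquad\forall z\in\SOL(K_*(t)).
\end{equation}
Thus $(u^*(t),z^*(t))$ maximizes $\ip p{\phi+Bz}-F$ over all $(u,z)$ that are feasible at $x^*(t)$ and satisfy $|u-u^*(t)|<R(t)$.
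\end{thm}

\begin{proof}
We keep the normalization and notation of the previous proof, but now let
\[
\Omega(t):=\{(y,u)\in S(t):|y-x^*(t)|\le\ell^{-2},\ |u-u^*(t)|\le R_\ell(t)-\ell^{-1}\}.
\]

\emph{Step 1: an exact penalty for the mixed constraint.} We show that, for large $\ell$ and $d(\omega,\omega^*)\le\ell^{-2}$,
\begin{equation}\label{exact}
f(a,e)+\int F(t,y,u)+C\Big(|x_\omega(t_1)-e|+\int k|x_\omega-y|\Big)\ge J^*.
\end{equation}
Let $(x',u')\in S(t)$ with $|u'-u^*(t)|\le R_\ell(t)-1/(2\ell)$, and let $x',x''$ be within $O(\ell^{-2})$ of $x^*(t)$. Minimize $2|x-x''|+|u-u'|$ over $(x,u)\in S(t)$. The minimum is at most $2|x'-x''|$, so the minimizer is interior to $S_*^{\epsilon,R}(t)$. If $x\ne x''$ there, we would have a limiting normal $(\alpha,\beta)$ with $|\alpha|=2$ and $|\beta|\le1$, which is impossible. So there is $u''$ with $(x'',u'')\in S(t)$ and $|u''-u'|\le2|x''-x'|$.

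Starting from $(x^0,u^0):=(y,u)$, put $x^{i+1}:=\cS(a,\bar\phi(\cdot,x^i,u^i))$. Select a measurable $u^{i+1}$ with $(x^{i+1},u^{i+1})\in S(t)$ and $|u^{i+1}-u^i|\le2|x^{i+1}-x^i|$. The uniqueness in Lemma \ref{sup} holds on every interval $[t_0,t]$. So we may replace the inputs after time $t$ by $v^*$ in Proposition \ref{stab}(b), which gives
\[
|x^{i+2}(t)-x^{i+1}(t)|\le3C_0\int_{t_0}^tk\,|x^{i+1}-x^i|.
\]
Since $x^1=x_\omega$, induction yields $\sum_{i\ge1}\|x^{i+1}-x^i\|_\infty\le C\int k|x_\omega-y|$. Also $|x_\omega-y|\le C\ell^{-2}$. Hence the iterates stay in the range where the construction is valid, and they converge. Together with the function $z$ from Proposition \ref{stab}(b), the limit satisfies \eqref{nbhd} and all constraints except the endpoint constraint. Its running cost and final state differ from $\int F(t,y,u)$ and $x_\omega(t_1)$ by at most $C\int k|x_\omega-y|$. Calmness gives \eqref{exact}.

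\smallskip
\emph{Step 2: variations of $z$.} Let $\theta:=1/\ell$. Adjoin to $\omega$ a measurable selection $\tilde z$ of $\SOL(K_*)$ with $|\tilde z-z^*|\le1$. Use the complete metric $\tilde d:=d+\theta\|\tilde z-\tilde z'\|_1$, and work in the closed ball of radius $\ell^{-2}$ about $(\omega^*,z^*)$. Let
\[
x:=\cS\big(a,v_\omega+\theta B_*(\tilde z-z^*)\big),\qquad\tilde d_*:=\tilde d\big((\omega,\tilde z),(\omega^*,z^*)\big).
\]
Proposition \ref{stab}(b) and Lemma \ref{sup} with $\varrho=\theta$ give $\|x-x_\omega\|_\infty\le C(\Sigma_\theta(x)+\theta\tilde d_*)$. By \eqref{exact}, there is $\Lambda$ independent of $\ell$ such that
\[
f(a,e)+\int F(t,y,u)+\Lambda\Big(|x(t_1)-e|+\int k|x-y|+\Sigma_\theta(x)+\theta\tilde d_*\Big)
\]
attains its minimum $J^*$ at $(\omega^*,z^*)$.

\smallskip
\emph{Step 3: sampling and passage to the limit.} Replace $\cS$ by $\cS_\tau$ and smooth $|x-y|$ as before. Replace $\Sigma_\theta$ by the maximum of $|\Pi_I(K(s_j,x_j)-K_*(s_j))|$ over the pairs $(j,I)$ for which $\Delta_j$ meets $\{t:\dist(K_*(t),\Gamma_I)\le\theta\}$. The resulting functionals converge uniformly as $\tau\to0$. This follows from Proposition \ref{stab}(c), whose proof also shows that the arcs $x$ lie in a compact, hence equicontinuous, set.

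For sufficiently small $\tau\le\delta=\ell^{-3}$, Ekeland's principle gives a point $(\omega_\ell,\tilde z_\ell)$ within $\delta$ of $(\omega^*,z^*)$ that minimizes the sampled functional plus $\delta\tilde d(\cdot,(\omega_\ell,\tilde z_\ell))$. Estimate \eqref{close} holds. Step 2 of the previous proof applies, with the following changes.
\begin{itemize}
\item We have $\lambda=1$, $|p(t_1)|\le\Lambda$ and $|\xi|\le\Lambda k$.
\item The maximum term adds $-M_j\sum_I\tilde\nu_j^I$ to the jump \eqref{jump}. Here $\tilde\nu_j^I\in L_I$ vanishes except for the pairs $(j,I)$ above, and $\sum_{j,I}|\tilde\nu_j^I|\le\Lambda$. These vectors enter Lemma \ref{rec} through $\beta_j$. Hence the left side of \eqref{bound} is at most $C\Lambda$.
\item The error in \eqref{trans} is $O(\theta)$. In \eqref{ptw}, $b$ is absent, the square root has the factor $\Lambda$, and the last term is replaced by a function with Lipschitz constant $O(\theta)$.
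\item For almost every $t$, $\tilde z_\ell(t)$ minimizes
\[
-\ip p{B_*z}+\Lambda\theta|z-z^*|+\delta|z-\tilde z_\ell|
\]
over all $z\in\SOL(K_*(t))$ with $|z-z^*(t)|\le1$.
\end{itemize}
No normalization is needed. Along a subsequence, $\ell^2|y_\ell-x^*|$, $|u_\ell-u^*|$ and $|\tilde z_\ell-z^*|$ tend to zero almost everywhere. So for almost every $t$, the point $(y_\ell,u_\ell)(t)$ is eventually interior to $\Omega(t)$. Step 4 of the previous proof now gives (i)--(iv) with $\lambda_0=1$, where $\nu^I$ is the limit of the measures with atoms $\hat\nu_j^I+\tilde\nu_j^I$. This limit is supported in $T_I$ because $\theta,\tau\to0$.

The last item above gives \eqref{Wz} for $|z-z^*(t)|\le1$. Since $\SOL(K_*(t))$ is convex, \eqref{Wz} holds for all its points.
\end{proof}

Corollary \ref{explicit} applies to these multipliers as well. The added atoms $\tilde\nu^I_j$ need not respect (v) or (vi), and we do not know whether (v), (vi) and \eqref{Wz} can always be satisfied together.

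\section{An application and two examples}

We first return to the problem of \cite[Section 4]{GY}, in which $A,B,C,D$ are constant matrices and $c,q,\mathcal T$ are vectors:
\begin{equation}\label{lcs}
\begin{array}{rl}
\min&\frac12|x(t_1)-\mathcal T|^2\\[2pt]
{\rm s.t.}&\dot x=Ax+Bz+c,\quad0\le z\perp Cx+Dz+q\ge0\quad{\rm a.e.},\qquad x(t_0)\in E_0.
\end{array}
\end{equation}
Let $E_0$ be a closed subset of $\{a:Ca+q\in\Gamma\}$. Theorem 4.2 of \cite{GY} requires a compactness hypothesis and a constraint qualification that ensures bounded slope. For passive systems both can be dropped once measures are admitted.

\begin{cor}
Suppose that, for some symmetric positive definite $Q$, the matrix
\[
\begin{pmatrix}A^\top Q+QA&QB-C^\top\\B^\top Q-C&-D-D^\top\end{pmatrix}
\]
is negative semidefinite. Then every local minimizer $(x^*,z^*)$ of \eqref{lcs} has multipliers of the kind described in Theorem \ref{main} that satisfy \eqref{alg}, \eqref{Wz} and
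\[
dp=-A^\top p\,dt-C^\top d\nu,\qquad p(t_0-)\in\cN^L_{E_0}(x^*(t_0)),\qquad-p(t_1+)=x^*(t_1)-\mathcal T.
\]
The same is true with {\rm(v)} and {\rm(vi)} in place of \eqref{Wz}.
\end{cor}

\begin{proof}
The matrix $D$ is positive semidefinite. If $(D+D^\top)\zeta=0$, the quadratic form of the displayed matrix vanishes at $(0,\zeta)$, so $(QB-C^\top)\zeta=0$. Since $\nabla K=C^\top$ is constant, Assumption \ref{A1} holds. Add a dummy control $u$ and apply Theorems \ref{main} and \ref{full}, noting that the final state is free.
\end{proof}

The first example shows that the measures cannot be omitted.

\begin{ex}\label{ex1}
On $[0,2]$, minimize $x(2)$ subject to $x(0)=0$, $\dot x=t+z_1-z_2$ and
\[
0\le z_1\perp x-1+z_1+z_2\ge0,\qquad0\le z_2\perp-x-1+z_1+z_2\ge0.
\]
This is the friction law $\dot x\in t-x-\partial^L|\cdot|(x)$. Assumption \ref{A1} holds with $Q=1$. There is exactly one admissible process. On $[0,1]$ it has $x^*=0$ and $z^*=\frac12(1-t,1+t)$. On $(1,2]$ it has $x^*=t-2+e^{1-t}>0$ and $z^*=(0,1+x^*)$.

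On $(0,1)$ we have $\lambda^z=0$, and \eqref{alg} gives $p=0$. On $(1,2)$ we have $\lambda_1^w=\lambda_2^z=0$, so $\dot p=p$ and $p=-\lambda_0e^{t-2}$. If $p$ were an arc, then $\lambda_0=0$ and $p\equiv0$. So the conclusion of \cite[Theorem 3.1]{GY}, with $z$ as the control, is false here, although the constraints are affine and satisfy the local error bound. Theorem \ref{main} holds with $\lambda_0=1$ and a single atom $\nu^{\{1,2\}}(\{1\})=\frac1{2e}(1,-1)$.
\end{ex}

The second example shows that the conditions of the two theorems are independent.

\begin{ex}\label{ex2}
Let $\gamma\in C^1[0,1]$. Minimize $-\gamma(1)x(1)+\int_0^1(\gamma u+u^2)\,dt$ subject to
\[
\dot x=u+z,\qquad0\le z\perp x\ge0,\qquad|u|\le1,\qquad x(0)=0.
\]
Consider the candidate $(x,u,z)\equiv0$. Conditions (i)--(iv) can be met for every $\gamma$. They force $\lambda_0=1$ and, on $(0,1)$, $p=\gamma$, $\lambda^z=-\gamma$ and $\nu=-\dot\gamma\,dt$.

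Condition (vi) implies $\dot\gamma\le0$, and \eqref{Wz} means $\gamma\le0$. Thus $\gamma\equiv1$ is rejected only by Theorem \ref{full}, and $\gamma(t)=t-1$ only by Theorem \ref{main}. For $\gamma(t)=t$ both theorems reject the candidate, although it satisfies the sign condition $\lambda^z\,d\nu\ge0$ of \cite{PFS,CZ}.

Integration by parts shows that the cost equals $\int_0^1(u^2-\dot\gamma x-\gamma z)\,dt$. So the candidate is optimal if $\gamma\le0$ and $\dot\gamma\le0$. In this family the two theorems together characterize its optimality.
\end{ex}

\end{document}
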